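\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.2cm]{geometry}

\newcommand{\eq}[1]{(\ref{eq:#1})}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}

\title{On the areas under the workloads of a L\'evy-driven tandem or priority network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the joint distribution of the areas under the $m$ workload processes of a stable L\'evy-driven priority system, or of a stable tandem fluid network with non-increasing output rates. The first input is a spectrally-positive L\'evy process, the others are subordinators, and all inputs are independent. The joint Laplace-Stieltjes transform of the $m$ areas and the time to empty the network is given by an explicit recursion in $m$ steps, of the same shape as Parisi's recursion for spin glasses: each step raises a function to a power and applies a contour integral operator. We also find the joint transform of the areas and the workloads at an exponential time, and the exact exponential decay rate of the probability that the time-averaged workloads stay below given positive levels. A discrete version of the method yields the joint transform of the total waiting times, class by class, in a busy period of the non-preemptive M/G/1 priority queue.
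\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 60G51; Secondary 60K25, 60F10.

\section{Introduction}
Tandem and priority systems are the standard examples of L\'evy-driven networks that can be solved exactly. Their stationary workloads have been known in terms of transforms since \cite{kw92,k93}, and \cite{DDR} adds the ages of the busy periods. These results describe the network at one point in time. Holding costs, on the other hand, accumulate over a period. If $W^k_t$ is the content of buffer $k$, and a unit of that content costs $c_k$ per unit time, then the amount paid up to time $t$ is
\begin{equation}
\sum_{k=1}^m c_kA^k_t,\qquad\text{where}\quad A^k_t:=\int_0^tW^k_s\,\d s .
\end{equation}
Its distribution requires the joint law of the areas $A^1,\ldots,A^m$.

Areas have a reputation for being difficult already when $m=1$. The moment problem raised by Iglehart \cite{Iglehart} was settled only recently, in \cite{GJM} for a class of spectrally-positive L\'evy processes and in \cite{BJM} for the G/G/1 queue. Explicit transforms are in the literature for particular inputs: Brownian motion \cite{Lefebvre,KeMa}, the M/M/1 queue \cite{BBP}, and driftless stable processes \cite{LS,Profeta}. The work closest to ours is that of Kella and Mandjes \cite{KM}. They consider a batch of low-priority work behind a L\'evy-driven queue, and find the transform of the area under a function of that low-priority content by a time change. In their model no low-priority work arrives during a cycle, and the high-priority queue carries no cost. They leave open the law of the area under the high-priority queue \cite[Remark~9]{KM}, and for several classes they treat only long-run means.

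In this paper we solve the problem for any number of buffers, each with its own random input and its own linear cost. The first buffer has a spectrally-positive net input with exponent $\varphi(\cdot)$. Buffer $k\geqslant2$ is fed in addition by a subordinator with exponent $\eta_k(\cdot)$. We assume that the inputs are independent and that the network is stable. For $c_1,\ldots,c_m>0$, and with $\Gamma_0$ the contour formed by the two rays $\arg t=\pm\pi/4$, put
\begin{align}
F_1(u)&=\frac1{2\pi i}\int_{\Gamma_0}\exp\Big(-ut+\int_0^t\varphi(c_1s)\,\d s\Big)\,\d t,\label{eq:F1}\\
F_k(u)&=\frac1{2\pi i}\int_{\Gamma_0}\exp\Big(-ut-\int_0^t\eta_k(c_ks)\,\d s\Big)\Big(\int_0^\infty e^{zt}F_{k-1}(z)^{c_{k-1}/c_k}\,\d z\Big)\d t.\label{eq:Fk}
\end{align}
If the network starts with an amount $y$ in its last buffer, and $T$ is the time it takes to empty, then for $u>0$
\begin{equation}\label{eq:intro}
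\E\exp\Big(-uT-\sum_{k=1}^mc_kA^k_T\Big)=\frac{F_m(u+c_my)}{F_m(u)} .
\end{equation}
Theorem~\ref{TH1} contains this formula and its version for an arbitrary initial state. No equation has to be solved along the way, not even the one that defines the transform of a busy period. We are not aware of earlier formulas of this kind for a network in which the later buffers receive input.

Formula \eq{F1} comes from Laplace's classical method for equations with linear coefficients. The substance of the result is the step \eq{Fk}, which combines two facts. First, a buffer without input of its own is handled by the time change of \cite{KM}; this produces the power of $F_{k-1}$. Second, when costs are linear, there is an operator that converts the problem without input into the problem with input. Formally it is the conjugation that removes the kinetic term from a Stark Hamiltonian \cite{AH}. In our setting, however, it runs a L\'evy semigroup backwards, so it is not obvious that it can be applied. We show that it can, because Laplace exponents of subordinators preserve the sector $|\arg z|\leqslant\pi/4$. The stability condition then ensures that the resulting function is not identically zero. The method needs both the independence of the inputs and the linearity of the costs.

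Section~\ref{S2} defines the network and the operator, and Section~\ref{S3} proves the main theorem. Section~\ref{S4} treats an exponentially distributed horizon, and Section~\ref{S5} the downward large deviations of the time-averaged workloads. In Section~\ref{S6} the method is applied to the total waiting time in a busy period, a quantity studied since \cite{Daley,DJ}.

\section{Setup and preliminaries}\label{S2}
We write LST for Laplace-Stieltjes transform. The $k$-th unit vector is $\e_k$, the vector of ones is $\one$, and inequalities between vectors hold in every coordinate. The letter $M$ denotes a finite constant that may change from line to line.

\subsection{The network}
Let $X$ be a spectrally-positive L\'evy process and let $J^2,\ldots,J^m$ be subordinators, all independent and starting from zero, with
\begin{equation}
\E\,e^{-zX_t}=e^{\varphi(z)t},\qquad \E\,e^{-zJ^k_t}=e^{-\eta_k(z)t},\qquad \Re z\geqslant0 .
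\end{equation}
The $J^k$ may have a drift, and may be zero. Put $X^k:=X+J^2+\cdots+J^k$ and $\mu_k:=-\E X^k_1$. In Sections~\ref{S2}--\ref{S5} we assume the stability condition
\begin{equation}\label{eq:stab}
\mu_m=\varphi'(0)-\eta_2'(0)-\cdots-\eta_m'(0)>0 ,
\end{equation}
so that $\mu_1\geqslant\cdots\geqslant\mu_m>0$. For an initial state $x\in[0,\infty)^m$, with $s_k:=x_1+\cdots+x_k$, define
\begin{equation}
L^k_t:=\Big(-\inf_{s\leqslant t}(s_k+X^k_s)\Big)^+,\qquad V^k_t:=s_k+X^k_t+L^k_t,\qquad W^k_t:=V^k_t-V^{k-1}_t,
\end{equation}
where $V^0:=0$. We indicate the initial state by writing $\P_x$ and $\E_x$. Since $V^k_t$ is the larger of $s_k+X^k_t$ and $\sup_{s\leqslant t}(X^k_t-X^k_s)$, we have $W^k\geqslant0$. For $k\geqslant2$,
\begin{equation}\label{eq:W}
W^k_t=x_k+J^k_t-L^{k-1}_t+L^k_t ,
\end{equation}
and $L^k$ increases only when $W^k=0$. Thus $W^k$ is the reflection of $x_k+J^k-L^{k-1}$.

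This model has two standard interpretations \cite{DDR}. If $X_t=J^1_t-t$ for a subordinator $J^1$, then $W^k$ is the class-$k$ workload of a unit-rate server with preemptive priorities. If $X_t=I^1_t-r_1t$ and $J^k_t=I^k_t+(r_{k-1}-r_k)t$, then $W^k$ is the content of node $k$ in a tandem with external inputs $I^k$ and output rates $r_1\geqslant\cdots\geqslant r_m$. A cycle of the model in \cite{KM} is the case $m=2$, $J^2=0$, $x_1=0$.

\subsection{Hitting times and costs}
Fix $c\in(0,\infty)^m$. The cost of the first $k$ buffers and the time needed to empty them are
\begin{equation}
C^k_t:=\sum_{j=1}^kc_jA^j_t,\qquad T^k:=\inf\{t\geqslant0\,|\,s_k+X^k_t<0\}.
\end{equation}
The transform we are after is
\begin{equation}
\beta_k(x,z):=\E_x\exp\big(-zT^k-C^k_{T^k}\big),\qquad \Re z\geqslant0 .
\end{equation}
Let $\tau^k_y:=\inf\{t\geqslant0\,|\,X^k_t<-y\}$. Recall \cite[Section~3.3]{Kyprianou} that $\E\tau^k_y=y/\mu_k$ and $\E e^{-u\tau^1_y}=e^{-y\varphi^{-1}(u)}$. Under $\P_0$ the first $k$ buffers are all empty at time $\tau^k_y$. By the strong Markov property, $(\tau^k_y,C^k_{\tau^k_y})_{y\geqslant0}$ is therefore a bivariate subordinator, and
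\begin{equation}\label{eq:kappa}
\E_0\exp\big(-z\tau^k_y-C^k_{\tau^k_y}\big)=e^{-y\kappa_k(z)},\qquad
\kappa_k(z)=\kappa_k(0)+d_kz+\int_{(0,\infty)}(1-e^{-zt})\,\Pi_k(\d t).
\end{equation}
Here $\kappa_k(0)\geqslant0$, the constant $d_k$ is the drift of $\tau^k$, and $\Pi_k$ is dominated by the L\'evy measure of $\tau^k$. Together with $\tau^k_y\geqslant\tau^1_y$, this gives
\begin{equation}\label{eq:kb}
\varphi^{-1}(u)\leqslant\kappa_k(u)\leqslant\kappa_k(0)+u/\mu_k,\qquad u\geqslant0 .
\end{equation}
In particular $\kappa_k$ is positive on $(0,\infty)$ and tends to infinity.

The following lemma is the argument of \cite[Theorem~1]{KM}, with the cost $C^k$ carried along.

\begin{Lemma}\label{L1}
For every continuous $h:[0,y]\to(0,\infty)$,
\begin{equation}\label{eq:KM}
\E_0\exp\Big(-\int_0^{\tau^k_y}h(L^k_t)\,\d t-C^k_{\tau^k_y}\Big)=\exp\Big(-\int_0^y\kappa_k(h(s))\,\d s\Big).
\end{equation}
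Consequently, for $u>0$,
\begin{equation}\label{eq:axis}
\beta_k(y\e_k,u)=\exp\Big(-\frac1{c_k}\int_u^{u+c_ky}\kappa_k(z)\,\d z\Big).
\end{equation}
\end{Lemma}

\noindent{\it Proof.}
For a step function $h$, \eq{KM} follows from \eq{kappa} and the independence of the increments. Uniform approximation gives the general case. Next, changing the initial state from $0$ to $y\e_k$ leaves $W^1,\ldots,W^{k-1}$ unchanged. Up to time $\tau^k_y$ it adds $y-L^k_t$ to $W^k_t$, where $L^k$ refers to the empty start. So \eq{axis} is the case $h(s)=u+c_k(y-s)$.\hfill$\Box$

\subsection{An operator that adds an input}
Let $\omega:=e^{i\pi/4}$ and $\Sigma:=\{z\,|\,|\Im z|\leqslant\Re z\}$, with interior $\Sigma^\circ$. For $\varepsilon\geqslant0$, let $\Gamma_\varepsilon$ be the boundary of $\varepsilon+\Sigma$, oriented by increasing imaginary part. For $\Re t\geqslant0$ define
\begin{equation}
H_1(t):=\exp\Big(\int_0^t\varphi(c_1s)\,\d s\Big),\qquad H_k(t):=\exp\Big(-\int_0^t\eta_k(c_ks)\,\d s\Big),\quad k\geqslant2 .
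\end{equation}

\begin{Lemma}\label{L2}
{\rm(i)} We have $|H_1|\leqslant1$ on $\Gamma_0$, and $|H_k|\leqslant1$ on $\Sigma$ for $k\geqslant2$.

\noindent{\rm(ii)} If $s>0$, $w\in s+\Sigma$ and $z\in w+\Sigma$, then $\Re\int_w^z\kappa_k(\zeta)\,\d\zeta\geqslant\kappa_k(s)\Re(z-w)$.
\end{Lemma}

\noindent{\it Proof.}
If $z=p+iq\in\Sigma$, then
\[
|\Im(1-e^{-z})|\leqslant pe^{-p}\leqslant1-e^{-p}\leqslant\Re(1-e^{-z}),
\]
so $1-e^{-z}\in\Sigma$. As $\Sigma$ is a closed convex cone, both $\eta_k(\cdot)$ and $\kappa_k(s+\cdot)-\kappa_k(s)$ map $\Sigma$ into itself. A product of two elements of $\Sigma$ has a non-negative real part. Integrating along straight segments proves (ii), and also (i) for $k\geqslant2$.

If $\sigma_X^2$ and $\nu$ are the Gaussian coefficient and the L\'evy measure of $X$, then $\varphi(z)=z\phi(z)$ with
\[
\phi(z)=\mu_1+\tfrac12\sigma_X^2z+\int_0^\infty(1-e^{-zb})\,\nu(b,\infty)\,\d b .
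\]
For $p,q>0$ we have $\int_0^\infty\sin(qb)e^{-pb}\nu(b,\infty)\,\d b\geqslant0$, because $e^{-pb}\nu(b,\infty)$ is non-increasing in $b$. Hence $\Im\phi(p+iq)\geqslant0$, and $\log|H_1(\rho\omega)|=-\int_0^\rho c_1r\Im\phi(c_1r\omega)\,\d r\leqslant0$. The lower ray follows by conjugation.\hfill$\Box$

\medskip

Let $k\geqslant2$. By Lemma~\ref{L2}(i), the two integrals
\begin{equation}
K_k(w):=\int_0^{\omega^{\pm1}\infty}e^{wt}H_k(t)\,\d t,\qquad \Re(w\omega^{\pm1})<0,
\end{equation}
converge and are bounded by $1/|\Re(w\omega^{\pm1})|$. By Cauchy's theorem they agree where both are defined. They thus continue $\int_0^\infty e^{wt}H_k(t)\,\d t$ to a holomorphic function on ${\mathbb C}\setminus\Sigma$.

Let $\mathcal H$ be the space of holomorphic functions on $\{\Re z>0\}$ that decay exponentially on $\varepsilon+\Sigma$ for every $\varepsilon>0$, at a rate that may depend on $\varepsilon$. For $G\in\mathcal H$ and $u\in\Sigma^\circ$ define
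\begin{equation}\label{eq:U}
U_kG(u):=\frac1{2\pi i}\int_{\Gamma_\varepsilon}G(z)K_k(z-u)\,\d z ,
\end{equation}
where $\varepsilon>0$ is such that $u\in\varepsilon+\Sigma^\circ$. The kernel is bounded on $\Gamma_\varepsilon$, and between any two admissible contours. So the integral converges absolutely, does not depend on $\varepsilon$, and is holomorphic in $u\in\Sigma^\circ$. For real $u$ the kernel is at most $\sqrt2/(u-\varepsilon)$ in modulus. Hence $U_kG$ is bounded on $[u,\infty)$ for every $u>0$.

\begin{Lemma}\label{L3}
Let $k\geqslant2$, $G\in\mathcal H$ and $u,s>0$.
\begin{enumerate}
\item[\rm(i)] $U_k[G(\cdot+s)](u)=U_kG(u+s)$.
\item[\rm(ii)] $U_k[e^{-s\,\cdot}](u)=H_k(s)e^{-su}$.
\item[\rm(iii)] Let $(\tau,D)$ be a pair of finite non-negative random variables, independent of $J^k$, and put $\beta(z):=\E e^{-z\tau-D}$. Then
\begin{equation}\label{eq:key}
\E\Big[\exp\Big(-D-\int_0^\tau(u+c_kJ^k_r)\,\d r\Big)\,U_kG(u+c_kJ^k_\tau)\Big]=U_k[\beta G](u).
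\end{equation}
\end{enumerate}
\end{Lemma}

\noindent{\it Proof.}
We omit the index $k$. Part (i) is a translation of the contour. For (ii), integrating over $z$ first gives
\[
\frac1{2\pi i}\int_{\Gamma_0}H(t)e^{-ut}\,\frac{e^{\varepsilon(t-s)}}{s-t}\,\d t .
\]
Closing the contour inside $\Sigma$ picks up the pole at $t=s$, which contributes $H(s)e^{-su}$.

For (iii), first take $\tau=s$ and $D=0$. For $t\in\Sigma$,
\begin{equation}\label{eq:Hratio}
\E\exp\Big(-c\int_0^sJ_r\,\d r-ctJ_s\Big)=\exp\Big(-\int_0^s\eta(c(t+r))\,\d r\Big)=\frac{H(t+s)}{H(t)} .
\end{equation}
Therefore, for $z$ on the upper or the lower ray of $\Gamma_\varepsilon$,
\begin{align*}
\E\Big[e^{-\int_0^s(u+cJ_r)\d r}K(z-u-cJ_s)\Big]&=e^{-us}\int_0^{\omega^{\pm1}\infty}e^{(z-u)t}H(t+s)\,\d t\\
&=e^{-zs}K(z-u)-\int_0^se^{-z(s-t)}e^{-ut}H(t)\,\d t .
\end{align*}
In the second line we substituted $t-s$ for $t$, and moved the ray that starts at $s$ back to the origin. The last integral is an entire function of $z$ that is bounded on $\{\Re z\geqslant0\}$. Its product with $G$ thus integrates to zero over $\Gamma_\varepsilon$, and we obtain $U[e^{-s\,\cdot}G](u)$. The case $\tau=0$ is trivial. The general case follows by conditioning on $(\tau,D)$ and Fubini's theorem.\hfill$\Box$

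\section{Joint distribution of the areas}\label{S3}
We can now state the main result.

\begin{Theorem}\label{TH1}
Consider the network of Section~\ref{S2}, with independent inputs satisfying \eq{stab}, and let $c\in(0,\infty)^m$. Define $F_1$ by \eq{F1}, and for $k=2,\ldots,m$ let
\begin{equation}\label{eq:rec}
G_k:=F_{k-1}^{\,c_{k-1}/c_k},\qquad F_k:=U_kG_k .
\end{equation}
Each $F_k$ is positive on $(0,\infty)$ and extends to a zero-free holomorphic function on $\{\Re z>0\}$. Each $G_k$, taken positive on $(0,\infty)$, belongs to $\mathcal H$, and \eq{Fk} holds for $u>0$. For all $u\in\Sigma^\circ$ and $x\in[0,\infty)^m$,
\begin{equation}\label{eq:main1}
\kappa_k(u)=-c_k\frac{F_k'(u)}{F_k(u)},
\end{equation}
and
\begin{equation}\label{eq:main2}
\beta_1(x,u)=\frac{F_1(u+c_1x_1)}{F_1(u)},\qquad
\beta_k(x,u)=\frac{U_k[\beta_{k-1}(x,\cdot)\,G_k](u+c_kx_k)}{F_k(u)},\quad k\geqslant2 .
\end{equation}
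\end{Theorem}

For $x=y\e_m$ we have $\beta_{m-1}(x,\cdot)=1$, so that \eq{main2} reduces to \eq{intro}. The probabilistic part of the proof identifies $F_k$ only up to a constant factor. The next lemma shows that this factor is positive.

\begin{Lemma}\label{L4}
Let $B$ be holomorphic on $\{\Re t>0\}$ and positive on $(0,\infty)$. Suppose that $|B(t)|\leqslant Me^{\Re t}$ on $\Gamma_0$, and that $t^{-1}\log B(t)\to\infty$ as $t\to+\infty$. Put
\[
F(u):=\frac1{2\pi i}\int_{\Gamma_0}e^{-ut}B(t)\,\d t,\qquad u\geqslant2 .
\]
If $F(u)=F(2)g(u)$ for a positive continuous function $g$ that decays faster than every exponential, then $F(2)>0$.
\end{Lemma}

\noindent{\it Proof.}
By conjugation, $F$ is real. For $w\notin\Gamma_0$ let
\[
\Xi(w):=\frac1{2\pi i}\int_{\Gamma_0}\frac{e^{-2t}B(t)}{t-w}\,\d t .
\]
The function $w\mapsto\int_2^\infty e^{(u-2)w}F(u)\,\d u$ is entire. By Fubini's theorem it equals $\Xi(w)$ for $w<0$, and hence on all of ${\mathbb C}\setminus\Sigma$. Continuing the Cauchy integral across the upper ray adds a residue, so that for $w>0$
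\[
F(2)\int_2^\infty e^{(u-2)w}g(u)\,\d u=\Xi(w)+e^{-2w}B(w).
\]
As $w\to+\infty$ we have $\Xi(w)\to0$, while the last term tends to $+\infty$.\hfill$\Box$

\medskip

\noindent{\it Proof of Theorem~\ref{TH1}.}
We prove by induction on $k$ that $F_k(2)>0$ and
\begin{equation}\label{eq:ind}
F_k(u+c_ky)=F_k(u)\,\beta_k(y\e_k,u),\qquad u>0,\ y\geqslant0 .
\end{equation}
In view of \eq{axis}, this says that $F_k(z)$ is a positive multiple of $\exp(-c_k^{-1}\int_0^z\kappa_k)$. That yields the holomorphic extension and \eq{main1}. All identities in the theorem extend from $u>0$ to $\Sigma^\circ$ by analyticity, so we take $u>0$. We abbreviate $c_k$, $J^k$, $G_k$ to $c$, $J$, $G$.

\smallskip
{\it Step 1: the first buffer.}
Let $\mathcal L$ be the generator of $X$. It maps $y\mapsto e^{-zy}$ to $\varphi(z)e^{-zy}$, whence
\begin{equation}\label{eq:gen}
(\mathcal L-u-cy)\big[e^{-(u+cy)t}H_1(t)\big]=\frac{\partial}{\partial t}\big[e^{-(u+cy)t}H_1(t)\big].
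\end{equation}
By Lemma~\ref{L2}(i) the bracket decays exponentially along $\Gamma_0$, and applying $\mathcal L$ costs at most a factor $M(1+|t|^2)$. We may therefore integrate \eq{gen} over $\Gamma_0$. It follows that $g(y):=F_1(u+cy)$ solves $\mathcal Lg=(u+cy)g$ on $[0,\infty)$, where $g$ and its derivatives are bounded. Since $X$ has no negative jumps, It\^o's formula shows that $e^{-ut-C^1_t}g(W^1_t)$, stopped at $T^1$, is a bounded martingale. This gives \eq{ind}. By convexity $H_1(t)\geqslant\exp(c\mu_1t^2/2)$ for $t>0$, so Lemma~\ref{L4} with $B=H_1$ shows that $F_1(2)>0$.

\smallskip
{\it Step 2: one round of service.}
Let $k\geqslant2$. By the induction hypothesis, $G(z)$ is a positive multiple of $\exp(-c^{-1}\int_0^z\kappa_{k-1})$. By Lemma~\ref{L2}(ii),
\begin{equation}\label{eq:Gb}
|G(z)|\leqslant|G(w)|\,e^{-\kappa_{k-1}(s)\Re(z-w)/c},\qquad s>0,\quad w\in s+\Sigma,\quad z\in w+\Sigma .
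\end{equation}
Taking $w=s=\varepsilon$ shows that $G\in\mathcal H$.

Start from $y\e_k$ and let $\sigma:=\tau^{k-1}_y$. This is the time at which the initial content of buffer $k$ has been served. We have $\sigma\leqslant T^k$, and $W^k_t=y-L^{k-1}_t+J_t$ on $[0,\sigma]$. At time $\sigma$ the first $k-1$ buffers are empty and $W^k_\sigma=J_\sigma$. Moreover,
\[
u\sigma+C^k_\sigma=D+\int_0^\sigma(u+cJ_t)\,\d t,\qquad D:=C^{k-1}_\sigma+c\int_0^\sigma(y-L^{k-1}_t)\,\d t .
\]
The pair $(\sigma,D)$ is independent of $J$. By \eq{KM} and analytic continuation, $\E e^{-z\sigma-D}=G(z+cy)/G(z)$ for $\Re z>0$. For bounded Borel functions $f$ define
\[
Qf(y):=\E_{y\e_k}\big[e^{-u\sigma-C^k_\sigma}f(W^k_\sigma)\big].
\]
Lemma~\ref{L3}(iii) now gives, for every $\Psi\in\mathcal H$,
\begin{equation}\label{eq:Q}
Q\big[U_k\Psi(u+c\,\cdot)\big](y)=U_k\Big[\frac{G(\cdot+cy)}{G(\cdot)}\,\Psi\Big](u).
\end{equation}
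Take $\Psi=G$ and use Lemma~\ref{L3}(i). We find that $y\mapsto F_k(u+cy)$ is invariant under $Q$.

\smallskip
{\it Step 3: uniqueness.}
We claim that
\begin{equation}\label{eq:uniq}
f\text{ bounded and continuous},\quad f(0)=0,\quad Qf=f\qquad\Longrightarrow\qquad f=0 .
\end{equation}
Repeat the round of Step~2, each time from the state that has been reached. This gives stopping times $0=\sigma_0\leqslant\sigma_1\leqslant\cdots\leqslant T^k$ with $W^k_{\sigma_n}=J_{\sigma_n}-J_{\sigma_{n-1}}$ for $n\geqslant1$. Since $T^k<\infty$ almost surely, $W^k_{\sigma_n}\to0$. Thus $|f(y)|=|Q^nf(y)|\leqslant\E_{y\e_k}|f(W^k_{\sigma_n})|\to0$, which proves \eq{uniq}.

By the strong Markov property at $\sigma$, the function $y\mapsto\beta_k(y\e_k,u)$ is also invariant under $Q$. It is continuous by \eq{axis}. Applying \eq{uniq} to $f(y)=F_k(u+cy)-F_k(u)\beta_k(y\e_k,u)$ proves \eq{ind}.

\smallskip
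{\it Step 4: positivity.}
By \eq{kb}, $G$ decays faster than every exponential on $(0,\infty)$. Hence $\widehat G(t):=\int_0^\infty e^{zt}G(z)\,\d z$ is entire. Let $t$ be on the upper ray of $\Gamma_0$. On the ray from $s>0$ in the direction $\omega$ we have $|e^{zt}|=e^{s\Re t}$, so \eq{Gb} gives
\[
\Big|\int_s^{s+\omega\infty}e^{zt}G(z)\,\d z\Big|\leqslant\frac{c\sqrt2}{\kappa_{k-1}(s)}\,G(s)\,e^{s\Re t}.
\]
The bound tends to zero as $s\to\infty$. By Cauchy's theorem,
\[
\int_\varepsilon^{\varepsilon+\omega\infty}e^{zt}G(z)\,\d z=\widehat G(t)-\int_0^\varepsilon e^{zt}G(z)\,\d z ,
\]
and likewise for the lower ray. In particular, taking $\varepsilon=1$, we get $|\widehat G(t)|\leqslant Me^{\Re t}$ on $\Gamma_0$.

Now interchange the integrals over $z$ and $t$ in \eq{U}, with $\varepsilon<u$. The term $\int_0^\varepsilon e^{zt}G(z)\,\d z$ is at most $Me^{\varepsilon\Re t}$ in modulus throughout $\Sigma$, so it contributes nothing when the contour $\Gamma_0$ is closed inside $\Sigma$. We obtain
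\[
F_k(u)=\frac1{2\pi i}\int_{\Gamma_0}e^{-ut}H_k(t)\widehat G(t)\,\d t ,
\]
which is \eq{Fk}.

For real $t>0$, concavity of $\eta_k$ gives $H_k(t)\geqslant\exp(-c\eta_k'(0)t^2/2)$. In $\widehat G(t)$, keep only the values $z\in[c\mu_{k-1}t,c\mu_{k-1}t+1]$ and use the upper bound in \eq{kb}. This gives $\widehat G(t)\geqslant\exp(c\mu_{k-1}t^2/2-M(1+t))$. Therefore
\[
H_k(t)\widehat G(t)\geqslant\exp\big(c\mu_kt^2/2-M(1+t)\big).
\]
Because $\mu_k>0$, Lemma~\ref{L4} applies with $B=H_k\widehat G$. Hence $F_k(2)>0$, and the induction is complete.

\smallskip
{\it Step 5: a general initial state.}
On $[0,T^{k-1}]$ we have $W^k_t=x_k+J_t$, and at time $T^{k-1}$ the first $k-1$ buffers are empty. Put $v:=u+cx_k$. By the strong Markov property and \eq{ind},
\[
F_k(u)\beta_k(x,u)=\E_x\Big[\exp\Big(-C^{k-1}_{T^{k-1}}-\int_0^{T^{k-1}}(v+cJ_t)\,\d t\Big)F_k(v+cJ_{T^{k-1}})\Big].
\]
By Lemma~\ref{L3}(iii) the right-hand side equals $U_k[\beta_{k-1}(x,\cdot)G](v)$.\hfill$\Box$

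\begin{Remark}\rm
The values $u=0$ and $c_k=0$ are reached by continuity. In particular, \eq{main1} gives the exponent of the $(m+1)$-dimensional subordinator formed by $\tau^m_y$ and the $m$ areas up to that time. For $m=1$ its area component is the subordinator whose exponent is asked for in \cite[Remark~9]{KM}. If $\varphi(z)=\mu z+z^2/2$, then $F_1(u)$ is a multiple of
\[
e^{\mu u/c_1}\,{\rm Ai}\big(2^{1/3}c_1^{-2/3}(u+\mu^2/2)\big),
\]
and the first formula in \eq{main2} becomes the known ratio of Airy functions \cite{Lefebvre,KeMa}. Its analogue for driftless stable processes is \cite[Proposition~6]{Profeta}.\hfill$\Diamond$
\end{Remark}

\begin{Remark}\rm
Suppose that node $k$ of a tandem has no external input, so that $J^k_t=\delta t$ with $\delta=r_{k-1}-r_k\in(0,\mu_{k-1})$. Differentiating \eq{Fk} shows that $\partial_\delta F_k=-\frac12c_k\partial_u^2F_k$. By \eq{main1},
\begin{equation}
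\frac{\partial\kappa_k}{\partial r_k}+\kappa_k\frac{\partial\kappa_k}{\partial u}=\frac{c_k}{2}\,\frac{\partial^2\kappa_k}{\partial u^2}.
\end{equation}
The inviscid Burgers equation for Laplace exponents is familiar from \cite{CD,Bertoin}. Here the holding cost acts as a viscosity, and \eq{main1} is the Cole-Hopf transformation. For such a tandem, \eq{rec} alternates powers and heat flows in the same way as Parisi's recursion (see \cite{Talagrand}), with $1/c_k$ in the role of the Parisi parameters. The difference is that our heat flows run backwards.\hfill$\Diamond$
\end{Remark}

\section{Areas and workloads at an exponential time}\label{S4}
We now let the network run on after it has emptied, and also record its final state. Fix $\alpha\in(0,\infty)^m$, and put $a_k:=\alpha_k/c_k$ and $\Phi^k_t:=C^k_t+\sum_{j\leqslant k}\alpha_jW^j_t$. For $\Re z>0$ define
\begin{equation}
N_k(z):=\kappa_k(z)\,\E_0\int_0^\infty e^{-zt-\Phi^k_t}\,\d t,\qquad R_k(x,z):=\E_x\int_0^{T^k}e^{-zt-\Phi^k_t}\,\d t .
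\end{equation}
Let $\xi$ be exponentially distributed with rate $u$, independently of the inputs. Splitting at $T^m$ gives
\begin{equation}\label{eq:exp}
\E_x\exp\Big(-\sum_{k=1}^m\big(c_kA^k_\xi+\alpha_kW^k_\xi\big)\Big)=u\,R_m(x,u)+u\,\beta_m(x,u)\frac{N_m(u)}{\kappa_m(u)} .
\end{equation}
Theorem~\ref{TH1} supplies $\beta_m$ and $\kappa_m$. The next result supplies the two remaining functions.

\begin{Theorem}\label{TH2}
Under the assumptions of Theorem~\ref{TH1}, let $\alpha\in(0,\infty)^m$. Put
\[
S_1(u):=\int_0^{\omega\infty}e^{-ut}H_1(t)\,\d t-\int_0^{a_1}e^{-ut}H_1(t)\,\d t
\]
and, for $k\geqslant2$,
\begin{equation}
\Psi_k(z):=\frac{G_k(z)}{c_k}\int_1^z\frac{e^{-a_kw}N_{k-1}(w)}{G_k(w)}\,\d w,\qquad S_k:=U_k\Psi_k .
\end{equation}
Then $\Psi_k\in\mathcal H$, and for $u\in\Sigma^\circ$ and $k=1,\ldots,m$,
\begin{align}
N_k(u)&=\frac{e^{a_ku}}{H_k(a_k)}\big(c_kS_k'(u)+\kappa_k(u)S_k(u)\big),\label{eq:N}\\
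R_k(x,u)&=\frac{e^{a_ku}}{H_k(a_k)}\big(S^x_k(u+c_kx_k)-\beta_k(x,u)S_k(u)\big),\label{eq:R}
\end{align}
where $S^x_1:=S_1$ and $S^x_k:=U_k[e^{-a_k\,\cdot}R_{k-1}(x,\cdot)+\beta_{k-1}(x,\cdot)\Psi_k]$ for $k\geqslant2$.
\end{Theorem}

\noindent{\it Proof.}
Again it suffices to take $u>0$, and we drop the index $k$ from $c$, $a$, $J$, $G$, $H$, $\Psi$ and $S$. We need a companion of \eq{KM}. For continuous $g$ and $h$ on $[0,y]$, with $h>0$,
\begin{equation}\label{eq:occ}
\E_0\int_0^{\tau^k_y}g(L^k_t)\,e^{-\int_0^th(L^k_s)\d s-\Phi^k_t}\,\d t=\int_0^yg(\ell)N_k(h(\ell))\,e^{-\int_0^\ell\kappa_k(h(s))\d s}\,\d\ell .
\end{equation}
Indeed, for $g=1$ and $h=u$, regeneration at $\tau^k_y$ shows that the left-hand side is $(1-e^{-y\kappa_k(u)})N_k(u)/\kappa_k(u)$. The identity extends to step functions by regeneration, and then to continuous functions by uniform approximation.

Let $r(y):=R_k(y\e_k,u)$, which is at most $1/u$. By the coupling in the proof of Lemma~\ref{L1}, $r(y)$ is given by \eq{occ} with $h(\ell)=u+c(y-\ell)$ and $g(\ell)=e^{-\alpha_k(y-\ell)}$. Hence $r$ is continuous, $r(0)=0$ and $r'(0)=N_k(u)$. Put $P(y):=e^{au}S(u+cy)/H(a)$. We will show that
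\begin{equation}\label{eq:rP}
r(y)=P(y)-P(0)\,\beta_k(y\e_k,u).
\end{equation}
Differentiating at $y=0$ then gives \eq{N}.

For $k=1$, integrate \eq{gen} along the path that runs from $a$ to $0$ and then along the upper ray. This gives $(\mathcal L-u-cy)P(y)=-e^{-\alpha_1y}$. It\^o's formula and optional stopping at $T^1$ yield \eq{rP}, which in this case is also \eq{R}.

Let $k\geqslant2$. As $|N_{k-1}(z)|\leqslant|\kappa_{k-1}(z)|/\Re z$, the function $N_{k-1}$ is bounded on $\varepsilon+\Sigma$. Replacing the lower limit $1$ by $\varepsilon$ in the definition of $\Psi$ adds a multiple of $G$. After this replacement, integrate along the segment $[\varepsilon,z]$ and use \eq{Gb}. This gives the bound $M|z|e^{-b\Re z}$ on $\varepsilon+\Sigma$, with $b=\min\{a,\kappa_{k-1}(\varepsilon)/c\}>0$. So $\Psi\in\mathcal H$.

For an integrable function $p$ and $v>0$, Lemma~\ref{L3}(ii) and \eq{Hratio} give
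\begin{equation}\label{eq:Up}
U_k\Big[\int_0^\infty e^{-(t+a)\,\cdot}\,p(t)\,\d t\Big](v)=H(a)e^{-av}\int_0^\infty p(t)\,\E\,e^{-\int_0^t(v+cJ_s)\d s-\alpha_kJ_t}\,\d t .
\end{equation}
By the definition of $\Psi$,
\[
\Psi(z+cy)-\frac{G(z+cy)}{G(z)}\Psi(z)=\frac1c\int_z^{z+cy}\frac{G(z+cy)}{G(w)}e^{-aw}N_{k-1}(w)\,\d w .
\]
Substitute $w=z+c(y-\ell)$ and use \eq{occ} at level $k-1$. For $z>0$, and hence for $\Re z>0$, the right-hand side equals $\int_0^\infty e^{-(t+a)z}p(t)\,\d t$, where, with $\sigma=\tau^{k-1}_y$,
\[
p(t):=\E_0\Big[\exp\Big(-\Phi^{k-1}_t-c\int_0^t(y-L^{k-1}_s)\,\d s-\alpha_k(y-L^{k-1}_t)\Big);\,t<\sigma\Big].
\]
This function is integrable since $\E\sigma<\infty$. Apply $U_k$ at the point $u$, and use Lemma~\ref{L3}(i), \eq{Q} and \eq{Up}. The result is
\[
P(y)-QP(y)=\E_{y\e_k}\int_0^\sigma e^{-ut-\Phi^k_t}\,\d t .
\]
By the strong Markov property, $r$ satisfies the same equation. Thus \eq{rP} follows from \eq{uniq}.

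Finally, split the integral defining $R_k(x,u)$ at $T^{k-1}$, and put $v:=u+cx_k$. By \eq{Up}, the first part equals $e^{au}H(a)^{-1}U_k[e^{-a\,\cdot}R_{k-1}(x,\cdot)](v)$. By \eq{rP} and Lemma~\ref{L3}(iii), the second part equals
\[
e^{au}H(a)^{-1}\big(U_k[\beta_{k-1}(x,\cdot)\Psi](v)-\beta_k(x,u)S(u)\big).
\]
Their sum is \eq{R}.\hfill$\Box$

\section{A large deviations theorem for the areas}\label{S5}
For a single reflected random walk, downward deviations of the time average are exponentially rare, whereas upward deviations are not \cite{Meyn,DuMe}. In this section we compute the exponential rate of the downward deviations for the whole network. Write $A_t:=(A^1_t,\ldots,A^m_t)$.

\begin{Theorem}\label{TH3}
Consider the network of Section~\ref{S2}, with independent inputs satisfying \eq{stab}, started empty.

\noindent{\rm(i)} For $c\in(0,\infty)^m$, the limit $\Lambda(c):=\lim_{t\to\infty}t^{-1}\log\E_0e^{-c\cdot A_t}$ exists in $(-\infty,0]$. It is the rightmost critical point of $F_m$, in the following sense: $F_m$ has a real-analytic continuation to $(\Lambda(c),\infty)$, on which $F_m'<0$, and $F_m'(u)\to0$ as $u\downarrow\Lambda(c)$.

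\noindent{\rm(ii)} For $w\in(0,\infty)^m$,
\begin{equation}
\lim_{t\to\infty}\frac1t\log\P_0(A_t\leqslant tw)=\inf_{c\in(0,\infty)^m}\big(\Lambda(c)+c\cdot w\big).
\end{equation}
\end{Theorem}

\noindent{\it Proof.}
{\it Step 1: monotonicity and association.}
Adding a non-negative non-decreasing function to a path increases its reflection and decreases the increments of its regulator; see e.g.\ \cite{kw96}. By \eq{W} and induction, each $W^k_t$ is therefore non-decreasing in the initial state and in the increments of the inputs, and the increments of $L^k$ are non-increasing in them.

We use the following facts from \cite{EPW}. Independent random variables are associated, which means that any two non-decreasing functions of them are non-negatively correlated. Association is preserved by non-decreasing maps and by convergence in distribution. Replace the inputs by their piecewise constant versions on a dyadic grid, and let the mesh tend to zero. At fixed times the corresponding values of $A$, $V^m$ and $L^m$ converge almost surely. Hence every finite family of the variables $A^k_t$, $V^m_t$ and $-(L^m_t-L^m_s)$, with $s\leqslant t$, is associated.

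\smallskip
{\it Step 2: a crude lower bound.}
We show that for every $\varepsilon>0$
\begin{equation}\label{eq:small}
\P_0\big(V^m_s\leqslant\varepsilon\text{ for all }s\leqslant t\big)\geqslant e^{-M(1+t)} .
\end{equation}
Decompose $X^m$ into its jumps larger than $\delta$, a Brownian part, its compensated smaller jumps, and a drift $-\gamma t$. Then $\gamma\geqslant\mu_m$. Put $h:=\varepsilon/(4\gamma)\leqslant\varepsilon/(4\mu_m)$ and take $\delta$ small. By independence and Doob's inequality, there is a positive probability that on $[0,h]$ no large jump occurs and both martingale parts stay within $\varepsilon/8$ of zero. On this event $|X^m|\leqslant\varepsilon/2$ on $[0,h]$ and $X^m_h\leqslant0$. If it occurs in each of $\lceil t/h\rceil$ consecutive blocks, then $V^m\leqslant\varepsilon$ on $[0,t]$. This proves \eq{small}.

\smallskip
{\it Step 3: proof of (i).}
Let $Z_t:=\E_0e^{-c\cdot A_t}$. By the Markov property and Step~1, $Z_{t+s}\leqslant Z_tZ_s$. So $\Lambda=\Lambda(c)$ exists and $Z_t\geqslant e^{\Lambda t}$. It is finite by \eq{small}. Extend $\kappa_m$ to all real $u$ by the first formula in \eq{kappa}, allowing the value $-\infty$. Then
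\[
I(u):=\E_0\int_0^\infty e^{-ut-c\cdot A_t}\,\d L^m_t=\int_0^\infty e^{-y\kappa_m(u)}\,\d y .
\]
Put $\Delta_n:=L^m_{n+1}-L^m_n$. By the Markov property and Step~1, $\E_0[e^{-c\cdot A_n}\Delta_n]\leqslant Z_n\E_0L^m_1$. Since $\E_0V^m_t$ is finite and non-decreasing in $t$, we have $\E_0\Delta_n\geqslant\mu_m$. Association thus gives $\E_0[e^{-c\cdot A_{n+1}}\Delta_n]\geqslant\mu_mZ_{n+1}$. Consequently,
\[
e^{-|u|}\mu_m\sum_{n\geqslant1}e^{-un}Z_n\leqslant I(u)\leqslant e^{|u|}\,\E_0L^m_1\sum_{n\geqslant0}e^{-un}Z_n .
\]
It follows that $I(u)<\infty$ for $u>\Lambda$, and that $I(u)\to\infty$ as $u\downarrow\Lambda$. So $\kappa_m=1/I$ is positive on $(\Lambda,\infty)$ and tends to zero at $\Lambda$. It is analytic on this interval, because $e^{-\kappa_m}$ is a finite Laplace transform there. Now (i) follows from \eq{main1}.

\smallskip
{\it Step 4: proof of (ii).}
We use the subadditive method; cf.\ \cite[Chapter~6]{DZ}. Let $p_t(b):=\P_0(A_t\leqslant b)$. Choose $\ell$ with $\P_0(V^m_t\leqslant\ell)\geqslant1/2$ for all $t$, and then $t_0$ with $\P_0(L^m_{t_0}\geqslant\ell)\geqslant1/2$. Compared with the empty start, an initial state of total content at most $\ell$ raises each $W^k_t$ by at most $(\ell-L^m_t)^+$. By the Markov property and association,
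\begin{align}
p_{t+s}(b+b'+\ell t_0\one)&\geqslant\P_0(A_t\leqslant b,\,V^m_t\leqslant\ell)\,\P_0(A_s\leqslant b',\,L^m_{t_0}\geqslant\ell)\nonumber\\
&\geqslant\tfrac14\,p_t(b)\,p_s(b').\label{eq:glue}
\end{align}
Let $\underline\rho(w)$ and $\overline\rho(w)$ be the lower and upper limits of $t^{-1}\log p_t(tw)$. They are non-decreasing in $w$, and finite on $(0,\infty)^m$ by \eq{small}.

Iterating \eq{glue} gives $p_{nt}(n(tw+\ell t_0\one))\geqslant(p_t(tw)/4)^n$. Since $p_t(b)$ is non-increasing in $t$, this implies $\underline\rho(w+\varepsilon\one)\geqslant\overline\rho(w)$ for every $\varepsilon>0$. A single application of \eq{glue} shows that $\rho(w):=\lim_{\varepsilon\downarrow0}\underline\rho(w+\varepsilon\one)$ is concave. It is therefore continuous on $(0,\infty)^m$. From $\rho(w-\varepsilon\one)\leqslant\underline\rho(w)\leqslant\overline\rho(w)\leqslant\rho(w)$ we conclude that the limit in (ii) exists and equals $\rho(w)$.

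Markov's inequality gives $\rho(w)\leqslant\Lambda(c)+c\cdot w$. In the other direction,
\[
Z_t\leqslant e^{-tn\varepsilon\min_kc_k}+\sum_{w'\in\{\varepsilon,2\varepsilon,\ldots,n\varepsilon\}^m}p_t(tw')\,e^{-tc\cdot(w'-\varepsilon\one)} .
\]
Letting $t\to\infty$, $n\to\infty$ and $\varepsilon\downarrow0$, in this order, yields $\Lambda(c)\leqslant\sup_{w'}(\rho(w')-c\cdot w')$. Let $c^0$ be a supergradient of $\rho$ at $w$. It is non-negative because $\rho$ is non-decreasing. For $c=c^0+\varepsilon\one$ we obtain $\Lambda(c)\leqslant\rho(w)-c^0\cdot w$, that is, $\Lambda(c)+c\cdot w\leqslant\rho(w)+\varepsilon\,\one\cdot w$. Letting $\varepsilon\downarrow0$ completes the proof.\hfill$\Box$

\section{An application to waiting times}\label{S6}
Costs are often charged per waiting customer rather than per unit of work. The relevant area is then the one under the queue length, which equals the total waiting time of all customers. Daley and Jacobs \cite{Daley,DJ} studied this quantity over a busy period. They found two moments for the M/G/1 queue, and for the M/M/1 queue they expressed the LST as a ratio of Bessel functions; see also \cite{GP}. A discrete version of Lemma~\ref{L3} gives the LST for general service times and any number of classes.

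Consider a single server and $m$ classes of customers. Class $k$ arrives according to a Poisson process of rate $\lambda_k>0$ and has i.i.d.\ positive service times with LST $b_k(\cdot)$. All these are independent, and the total load is less than one. Lower indices have non-preemptive priority, and each class is served in order of arrival. Let $T$ be the length of a busy period, and let $Y_k$ be the sum of the waiting times, excluding service, of the class-$k$ customers served in it.

For $c\in(0,\infty)^m$ we define functions $\gamma_k$, and operators $\mathcal D_k$ acting on bounded functions on $(0,\infty)$. Let $\gamma_1:=b_1$ and $\gamma_k:=\mathcal D_{k-1}\cdots\mathcal D_1b_k$, where
\begin{equation}\label{eq:D}
\mathcal D_k\beta(u):=\frac{\sum_{n\geqslant0}q_{k,n}(u)\,\beta(u+\lambda_k+nc_k)}{\sum_{n\geqslant0}q_{k,n}(u)},\qquad
q_{k,n}(u):=\frac{(-\lambda_k/c_k)^n}{n!}\prod_{j=0}^{n-1}\gamma_k(u+\lambda_k+jc_k).
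\end{equation}

\begin{Theorem}\label{TH4}
In this queue, for $u>0$ and $c\in(0,\infty)^m$, the denominators in \eq{D} do not vanish. For a busy period started by a class-$j$ customer,
\begin{equation}
\E\exp\Big(-uT-\sum_{k=1}^mc_kY_k\Big)=\mathcal D_m\cdots\mathcal D_1b_j(u).
\end{equation}
In particular, for the ordinary M/G/1 queue,
\begin{equation}
\E\,e^{-uT-cY}=\frac{\displaystyle\sum_{n\geqslant0}\frac{(-\lambda/c)^n}{n!}\prod_{j=0}^{n}b(u+\lambda+jc)}{\displaystyle\sum_{n\geqslant0}\frac{(-\lambda/c)^n}{n!}\prod_{j=0}^{n-1}b(u+\lambda+jc)} .
\end{equation}
\end{Theorem}

\noindent{\it Proof.}
We use the classical decomposition into delay cycles \cite{CMM}. A $k$-cycle begins with one service, at a moment when no customers of classes $1,\ldots,k$ are waiting. It ends at the first service completion at which none are waiting. Its cost is $\sum_{i\leqslant k}c_i$ times the total waiting time of class $i$ during the cycle. Its transform is the expectation of $\exp(-u\cdot\text{length}-\text{cost})$. We show by induction that this transform is $\mathcal D_k\cdots\mathcal D_1b_j(u)$ if the first service is of class $j$. A $0$-cycle is a single service, and a busy period is an $m$-cycle.

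A $k$-cycle starts with a $(k-1)$-cycle, whose transform we call $\beta$. As long as class-$k$ customers are waiting, it continues with further $(k-1)$-cycles, each started by a class-$k$ service. By the induction hypothesis these have transform $\gamma:=\gamma_k$. All the $(k-1)$-cycles may be taken independent of each other and of the class-$k$ arrival process, which we denote by $J$.

Write $\lambda,c$ for $\lambda_k,c_k$, and put $z_n:=u+\lambda+nc$. Let $\Theta$ be the shift $(\Theta g)_n=g_{n+1}$ on bounded sequences $(g_n)_{n\geqslant0}$. The operator $U:=\exp(-(\lambda/c)\Theta)$ is invertible and commutes with $\Theta$. For $s\geqslant0$,
\[
\E\big[e^{-c\int_0^sJ_r\d r};\,J_s=i\big]=e^{-\lambda s}\,\frac{(\lambda(1-e^{-cs})/c)^i}{i!} .
\]
Multiplying the two exponential series gives the counterpart of \eq{key}:
\begin{equation}\label{eq:keyd}
\E\Big[e^{-\int_0^s(u+cn+cJ_r)\d r}(Ug)_{n+J_s}\Big]=e^{-sz_n}\sum_{i\geqslant0}\frac{(-\lambda e^{-cs}/c)^i}{i!}\,g_{n+i}=\big(U[e^{-sz_\cdot}g]\big)_n .
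\end{equation}

Let $f_n$ be the transform of the remainder of the $k$-cycle when a $(k-1)$-cycle ends with $n$ class-$k$ customers waiting. Then $f_0=1$. If $(\tau,D)$ are the length and the cost of a $(k-1)$-cycle with transform $\gamma$, then
\begin{equation}\label{eq:fn}
f_{n+1}=\E\Big[e^{-D-\int_0^\tau(u+cn+cJ_r)\d r}f_{n+J_\tau}\Big],\qquad n\geqslant0 .
\end{equation}
Take $g_n:=\prod_{i=0}^{n-1}\gamma(z_i)$, so that $\gamma(z_\cdot)g=\Theta g$. By \eq{keyd}, the sequence $Ug$ also satisfies \eq{fn}. The difference $Ug-(Ug)_0f$ satisfies \eq{fn} and vanishes at $n=0$. Its supremum norm is thus at most $\gamma(u)<1$ times itself, so that $Ug=(Ug)_0f$. Since $U$ is invertible and $g\neq0$, we have $(Ug)_0\neq0$. This is the denominator in \eq{D}.

It remains to apply \eq{keyd}, with $n=0$, to the initial $(k-1)$-cycle. This shows that the transform of the $k$-cycle is $(U[\beta(z_\cdot)g])_0/(Ug)_0=\mathcal D_k\beta(u)$.\hfill$\Box$

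\end{document}
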